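# The Worst-Case Cost of Extending Interactive Private Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ε-differentially private algorithm defined on a subset of the possible datasets always extends to a 2ε-private algorithm on all of them. We determine what becomes of this theorem when the algorithm answers T queries one at a time. For every ε and T the worst-case factor is exactly 2T, already for node privacy as the number of vertices tends to infinity. Extending each round separately and composing is therefore optimal. For ε ≤ c/T² and δ ≤ ε², allowing an (ε′,δ)-private extension and a small constant total variation error changes the worst-case factor to Θ(min{T, √(T log(1/δ))}). Finally, with n individuals the factor is O(√n) for any number of rounds. It can be Ω(n^{1/3}) for tables over a large universe and a suitable ε.

## 1 Interactive differential privacy on graphs

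Let $(M,d)$ be a metric space of datasets. The main example is the set $\mathcal G_n$ of graphs on $n$ vertices with the node distance, the least number of vertices that must be rewired to turn one graph into the other. We also use the set $\mathcal X^n$ of tables of $n$ records with the Hamming distance. Both are *path metrics*, that is, shortest-path metrics of a finite connected adjacency graph. The letters $c,C$ denote positive absolute constants.

Fix finite sets $Q$ of queries and $A$ of answers. In each of $T$ rounds an analyst, who may be adaptive and randomized, sends a query, and the algorithm answers before it sees the next one. For a history $w=q_1a_1\cdots q_ta_t$, let $\mu_x(w)$ be the probability that on input $x$ the algorithm gives these answers to these queries. A *$T$-round algorithm* is the same thing as a family of nonnegative numbers with

$$\mu_x(\emptyset)=1,\qquad \sum_{a\in A}\mu_x(wqa)=\mu_x(w)\quad\text{for all }w,q. \tag{1.1}$$

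Histories of $T$ rounds are called transcripts. The algorithm is *$\varepsilon$-private on $H\subseteq M$* if, for every analyst and all $x,y\in H$, the two laws of the transcript are within a factor $e^{\varepsilon d(x,y)}$ on every event. For a path metric, it is *$(\varepsilon,\delta)$-private* if $\mathbb P_x(S)\le e^\varepsilon\mathbb P_y(S)+\delta$ for every analyst, every event $S$ and all adjacent $x,y$.

**Proposition 1.1.** *An algorithm $\mu$ is $\varepsilon$-private on $H$ if and only if $\mu_x(w)\le e^{\varepsilon d(x,y)}\mu_y(w)$ for all histories $w$ and all $x,y\in H$.*

*Proof.* The probability of seeing $w$ is $\mu_x(w)$ times a factor that depends only on $w$ and the analyst. That factor is $1$ for an analyst who always asks the queries in $w$. □

### 1.1 The extension constant

An *extension* of $\mu$ is a $T$-round algorithm $\nu$ on all of $M$ with $\nu_y=\mu_y$ for $y\in H$. We study

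$$K_T(\varepsilon,M)=\inf\{K:\text{ every }\varepsilon\text{-private }T\text{-round algorithm on a subset of }M\text{ has a }K\varepsilon\text{-private extension}\}.$$

Our starting point is Proposition 1.2 of the note [1], a result published by Borgs, Chayes, Smith and Zadik [2, 3]. It gives $K_1\le2$. It lets a designer check privacy only on typical inputs, and this is how [1, 2] obtain their $n^{-3/2}$ privacy cost for Erdős–Rényi graphs. If all $T$ queries are announced in advance, it still gives the factor $2$. Interaction changes the answer.

**Theorem 1.2.** *Let $T\ge1$ and $\varepsilon>0$. Then $K_T(\varepsilon,M)\le 2T$ for every metric space $M$, and*

$$\lim_{n\to\infty}K_T(\varepsilon,\mathcal G_n)=2T.$$

For small $\varepsilon$, the loss remains that of composition when both privacy and agreement on $H$ are relaxed.

**Theorem 1.3.** *Let $T\ge1$, $0<\varepsilon\le cT^{-2}$ and $0\le\delta\le\varepsilon^2$. Put*

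$$R=\min\{T,\sqrt{T\log(1/\delta)}\}.$$

*Every $\varepsilon$-private $T$-round algorithm on a subset of $\mathcal G_n$ has a $(CR\varepsilon,\delta)$-private extension.*

*Conversely, for $n\ge CT4^T/\varepsilon$ there is an $\varepsilon$-private $T$-round algorithm $\mu$ on some $H\subseteq\mathcal G_n$ with the following property. Suppose $\nu$ is $(\varepsilon',\delta)$-private on $\mathcal G_n$, and for every input in $H$ and every analyst its transcript is within total variation $1/32$ of that of $\mu$. Then $\varepsilon'\ge cR\varepsilon$.*

The third theorem limits the loss in terms of the number of individuals.

**Theorem 1.4.**

*(a) If $M$ is a path metric of diameter at most $\Delta$, then $K_T(\varepsilon,M)\le4\lceil\sqrt\Delta\rceil$ for all $T$ and $\varepsilon$. For $\mathcal G_n$ and $\mathcal X^n$ one may take $\Delta=n$.*

*(b) For all $T,\Delta\ge1$ there are such an $M$ and an $\varepsilon>0$ with $K_T(\varepsilon,M)\ge c\min\{T,\sqrt\Delta\}$.*

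*(c) For all $T,n\ge1$ there are a finite universe $\mathcal X$ and an $\varepsilon\ge cn^{-2/3}$ with $K_T(\varepsilon,\mathcal X^n)\ge c\min\{T,n^{1/3}\}$.*

The lower bounds are worst-case statements over $H$, and the constant in Theorem 1.2 is approached only for very large $n$. We do not determine the growth of $\sup_{T,\varepsilon}K_T(\varepsilon,\mathcal G_n)$. Our results place it between $c\log n$ and $4\lceil\sqrt n\rceil$.

**Earlier work.** Extensions entered graph privacy in [4, 5]. Raskhodnikova and Smith [6] showed that vector-valued statistics need not extend with stretch $1$. The closest work is that of Jain, Smith and Wagaman [7]. They point out that the general extension theorem covers at best the offline version of continual release, leaving composition over time as the only straightforward method. For bounded-degree graphs they avoid composition by means of stable projections, which were improved in [8]. Corollary 2.6 shows that for arbitrary promises and pure privacy, composition cannot be avoided.

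Separations between online and offline private tasks appear in [9, 10]. Our question is different, since a private online algorithm on $H$ is given. On any two datasets, a pure private interactive algorithm is a post-processing of randomized response [11]. Theorem 1.2 shows that interaction nevertheless matters when many datasets must be handled together.

### 1.2 A $2T$-upper bound

We apply the formula of [1, 3] afresh in every round.

**Proposition 1.5.** *Every $\varepsilon$-private $T$-round algorithm on a nonempty $H\subseteq M$ has an extension in which each round, given the history and the new query, is $2\varepsilon$-private.*

*Proof.* Set

$$g_x(w)=\inf_{y\in H}e^{\varepsilon d(x,y)}\mu_y(w).$$

The triangle inequality gives $g_x(w)\le e^{\varepsilon d(x,x')}g_{x'}(w)$, and Proposition 1.1 gives $g_y=\mu_y$ on $H$. In particular, whether $g_x(w)>0$ does not depend on $x$.

After such a history $w$ and a query $q$, answer $a$ with probability $g_x(wqa)/\sum_{a'}g_x(wqa')$. The denominator is positive by (1.1). Changing $x$ to $x'$ changes the numerator and the denominator by a factor of at most $e^{\varepsilon d(x,x')}$ each. On $H$ the rule is that of $\mu$. □

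This extension is $2T\varepsilon$-private. Advanced composition [12] states that $T$ adaptively chosen $\varepsilon_0$-private steps are together $(\varepsilon_0\sqrt{2T\log(1/\delta)}+T\varepsilon_0(e^{\varepsilon_0}-1),\delta)$-private. This proves the upper bounds in Theorems 1.2 and 1.3.

### 1.3 A $\sqrt n$-upper bound

*Proof of Theorem 1.4(a).* Fix $y_0\in H$, and put $r=\lceil\sqrt\Delta\rceil$ and $\lambda=\varepsilon r$. For $y\in H$ and $0\le s\le r$ let

$$\nu^{y,s}=\frac{\sinh(\lambda(r-s))\,\mu_y+\sinh(\lambda s)\,\mu_{y_0}}{\sinh(\lambda(r-s))+\sinh(\lambda s)}.$$

This is a mixture of two algorithms, so it satisfies (1.1). The weights come from the standard geodesics of Thompson's metric [13]. Note that

$$2\sinh(\lambda(r-s))\,p+2\sinh(\lambda s)\,p_0=e^{\lambda s}(p_0-e^{-\lambda r}p)+e^{-\lambda s}(e^{\lambda r}p-p_0).$$

Since $\lambda r\ge\varepsilon\Delta$, both brackets are nonnegative for $p=\mu_y(w)$ and $p_0=\mu_{y_0}(w)$. They are also nonnegative for $p=p_0=1$. Hence changing $s$ by $1$ changes $\nu^{y,s}(w)$ by a factor of at most $e^{2\lambda}$.

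Let $y(x)$ be a nearest point of $H$ to $x$, let $s(x)=\min\{d(x,H),r\}$, and put $\nu_x=\nu^{y(x),s(x)}$. This extends $\mu$. Take adjacent $x,x'$. If $s(x)=s(x')=r$, both algorithms equal $\mu_{y_0}$. Otherwise $d(y(x),y(x'))\le2r$, and the privacy loss is at most $2\lambda+2\varepsilon r=4\varepsilon r$. □

## 2 The lower bound

It is enough to build examples on tables. Indeed, represent a record of $B$ bits by a vertex together with $B$ potential neighbours of its own. The node distance between two such star forests is the number of records that differ. So a space of tables is an isometric subset of $\mathcal G_n$ once $n$ is at least the number of records plus the total number of bits. An extension to $\mathcal G_n$ restricts to an extension on the tables.

### 2.1 The pure case

The first step lets us choose the metric freely. It uses the mod 2 homology cover of a graph, as in [14].

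**Lemma 2.1.** *If $M$ is a path metric whose adjacency graph has edge set $E$, then $K_T(\varepsilon,\{0,1\}^E)\ge K_T(\varepsilon,M)$.*

*Proof.* View a table as a subset of $E$, and fix $o\in M$. Let $X_v$ consist of the subsets whose set of odd-degree vertices is $\{o\}\triangle\{v\}$. The sets $X_v$ are nonempty and disjoint.

Suppose $z\in X_u$ and $z'\in X_v$ with $u\ne v$. Then $u$ and $v$ are the only odd-degree vertices of $z\triangle z'$, so this set contains a path between them. Thus $|z\triangle z'|\ge d(u,v)$. Given an $\varepsilon$-private $\mu$ on $H\subseteq M$, running $\mu_v$ on all tables in $X_v$, for $v\in H$, is therefore $\varepsilon$-private.

Let $\tilde\nu$ be an $\varepsilon'$-private extension of that algorithm, and let $\nu_v$ be the average of $\tilde\nu_z$ over $z\in X_v$. For an edge $e=uv$, flipping the bit $e$ is a bijection from $X_u$ to $X_v$. So $\nu$ is an $\varepsilon'$-private extension of $\mu$. □

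In the next proof a dataset is a score function on transcripts. One step in the metric will raise the score at each query along a transcript and lower it at each answer. These changes cancel in the metric, but an online algorithm has to pay for all $T$ of the decreases. The counting is a form of the packing argument [15].

*Proof of Theorem 1.2.* Fix a rational $\rho\in(1,e^{2\varepsilon})$ and $\eta\in(0,1)$. Put $\beta=e^{2\varepsilon}/\rho>1$, and choose an integer $\Lambda\ge2$ with

$$2T\beta^{1-\Lambda}e^{2T\varepsilon(4T+1)}\le\eta. \tag{2.1}$$

Let $p$ be the distribution on $\{0,\dots,\Lambda\}$ with $p_j\propto\rho^{-j}$. Take $Q=A=[m]$, where $m\ge2/\eta$ is large and every $mp_j$ is an integer.

*The example.* The prefixes of transcripts form a tree. A *query node* is a prefix ending in a query, and an *answer node* is one ending in an answer. A *labelling* $x=(\tau,\theta)$ gives each query node a label $\tau\in\{0,1\}$ and each answer node a label $\theta\in\{0,\dots,\Lambda\}$. For a transcript $\pi$, let $h_x(\pi)$ be twice the sum of the $2T$ labels along $\pi$.

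Let $M$ be the set of all functions from transcripts to $\{0,\dots,2T(\Lambda+1)+1\}$, with the supremum distance. This is a path metric. Call $\theta$ *balanced* if every query node has exactly $mp_j$ children labelled $j$, for each $j$. Define

$$H=\{h_{(0,\theta)}:\theta\text{ balanced}\},\qquad \mu_h(\pi)=\frac{e^{\varepsilon h(\pi)}}{Z^T},\qquad Z=m\sum_jp_je^{2\varepsilon j}.$$

This is a $T$-round algorithm: at a query node $v$ it answers $a$ with probability $e^{2\varepsilon\theta(va)}/Z$. It is $\varepsilon$-private on $H$ by Proposition 1.1. Let $\nu$ be an $\varepsilon'$-private extension. We may assume $\varepsilon'\le2T\varepsilon$.

*Random labellings.* Let $P$ be the law under which all labels are independent, each $\tau$ is a fair bit, and each $\theta$ has law $p$. Call $x$ *regular* if both of the following hold.

1. At the root and at every non-terminal answer node, each value of $\tau$ appears on between $(1-\eta)m/2$ and $(1+\eta)m/2$ children.
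2. At every query node, the empirical distribution function of the children's labels is uniformly within $\min_jp_j$ of the distribution function of $p$.

The number of nodes is polynomial in $m$. By Hoeffding's inequality and a union bound, $P(\text{regular})\ge1-\eta$ for large $m$.

Let $x$ be regular. At each query node, sort the children by label and relabel them in that order with exactly $mp_j$ copies of $j$. By condition 2, no label moves by more than $1$. This gives a balanced $\theta'$, and $y=h_{(0,\theta')}\in H$ is within distance $4T+1$ of the function $h_x+1$.

Call a transcript *good for $x$* if all its query nodes have $\tau=0$ and all its answer nodes have $\theta\ge1$. We bound in two ways the quantity

$$S=\sum_{x\text{ regular}}P(x)\sum_{\pi\text{ good for }x}\nu_{h_x+1}(\pi).$$

*Lower bound on $S$.* For regular $x$, consider the analyst who always asks a uniformly random query with $\tau=0$. If the transcript is not good, some answer has $\theta'\le1$. Under $\mu_y$, the label $\theta'$ of each answer has law proportional to $\beta^j$. So the transcript fails to be good with probability at most $2T\beta^{1-\Lambda}$. By privacy and (2.1), it fails under $\nu_{h_x+1}$ with probability at most $\eta$.

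The analyst chooses among at least $(1-\eta)m/2$ queries in each round. Hence

$$S\ge(1-\eta)^{T+2}(m/2)^T. \tag{2.2}$$

*Upper bound on $S$.* For $\pi$ good for $x$, obtain $x^\pi$ from $x$ by adding $1$ to each $\tau$ along $\pi$ and subtracting $1$ from each $\theta$ along $\pi$. Then $P(x)=\rho^{-T}P(x^\pi)$, and the map $(x,\pi)\mapsto(x^\pi,\pi)$ is injective.

For any transcript $\pi'$, the difference $h_{x^\pi}(\pi')-h_x(\pi')$ equals $2$ if the longest common prefix of $\pi$ and $\pi'$ is a query node, and equals $0$ otherwise. So $h_{x^\pi}$ and $h_x+1$ are at distance $1$, and

$$P(x)\,\nu_{h_x+1}(\pi)\le e^{\varepsilon'}\rho^{-T}P(x^\pi)\,\nu_{h_{x^\pi}}(\pi).$$

Fix a labelling $x'$ of the form $x^\pi$ with $x$ regular. Every transcript paired with $x'$ has all its query labels equal to $1$ in $x'$. At each node there are at most $(1+\eta)m/2+1\le(1+2\eta)m/2$ such queries. Applying (1.1) from the last round backwards, the sum of $\nu_{h_{x'}}$ over these transcripts is at most $((1+2\eta)m/2)^T$. Summing over $x'$ gives

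$$S\le e^{\varepsilon'}\rho^{-T}(1+2\eta)^T(m/2)^T. \tag{2.3}$$

By (2.2) and (2.3),

$$e^{\varepsilon'}\ge\rho^T\,\frac{(1-\eta)^{T+2}}{(1+2\eta)^T}.$$

As $\eta\to0$ and $\rho\to e^{2\varepsilon}$, we obtain path metrics with $K_T(\varepsilon,M)$ arbitrarily close to $2T$. Lemma 2.1 transfers each of these bounds to $\mathcal G_n$ for all large $n$. □

### 2.2 The approximate case

The previous proof uses agreement on rare events, so a second example is needed. Here the analyst descends through a hierarchy of groups, and the promise is that the two halves of every group have nearly the same statistic. Under this promise, each answer can be charged to the half that the analyst discards next. The discarded halves are disjoint, but the algorithm does not know in time which half will be discarded.

Assume $\varepsilon\le1/(4T)$. Let $k$ be the least even integer with $\omega:=2\pi/k\le\varepsilon$. Then $\omega\ge\varepsilon/2$.

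A *type* is a pair $(u,\xi)\in\{0,1\}^T\times\{\pm1\}^T$. A *population* $z$ assigns a count $z(u,\xi)\in\mathbb Z_k$ to each type. Write $|\cdot|$ for distance to $0$ in the cycle $\mathbb Z_k$, and $\|z\|=\sum|z(u,\xi)|$. For a binary word $v$ of length $t\in[T]$, put

$$s_z(v)=\sum_{(u,\xi):\ u\text{ begins with }v}\xi_t\,z(u,\xi)\in\mathbb Z_k.$$

Call $z$ *homogeneous* if $b_z(w):=s_z(w0)-s_z(w1)$ lies in $\{0,1\}$ for every word $w$ of length less than $T$. The zero population is homogeneous. For homogeneous $z$ define the angle

$$\alpha_z(w)=\omega\big(s_z(w1)+\tfrac12b_z(w)\big)=\omega\big(s_z(w0)-\tfrac12b_z(w)\big)\pmod{2\pi}. \tag{2.4}$$

The cycle $\mathbb Z_k$ embeds isometrically in $\{0,1\}^{k/2}$: turn the bits on from left to right, then off from left to right. We thus write $z$ as $4^Tk/2$ one-bit records. Append $T$ further records, each either blank or holding a whole population. Let $\mathcal T$ be the resulting space of tables. It embeds in $\mathcal G_n$ for $n\ge CT4^T/\varepsilon$.

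Let $z^\circ$ be the table of $z$ with the extra records blank, and $z^*$ the table in which they all hold $z$. Then

$$d(z^\circ,z'^\circ)=\|z-z'\|,\qquad d(z^\circ,z^*)=T,\qquad d(z^*,z'^*)=\|z-z'\|+T\quad(z\ne z').$$

Separating the points of a subset in this way is analogous to the magnification of metrics in [16].

Let $H=\{z^*:z\text{ homogeneous}\}$. Queries are bits, and the first query is ignored. Denote the later queries by $u_1,\dots,u_{T-1}$, and put $w_t=u_1\cdots u_{t-1}$. In round $t$, the algorithm $\mu_{z^*}$ answers $a_t\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$ with probability

$$\tfrac14\big(1+\tfrac12\cos\phi_t\big),\qquad\text{where }\phi_t=\alpha_z(w_t)-a_t.$$

Given the past and the current query, $\cos\phi_t$ has mean $1/4$.

**Lemma 2.2.** *The algorithm $\mu$ is $\varepsilon$-private on $H$, and its privacy loss between any two points of $H$ is at most $T\log3$.*

*Proof.* Fix a transcript and set $u_T=0$. Let $v_t$ be $w_t$ followed by the bit $1-u_t$. None of $v_1,\dots,v_T$ is a prefix of another, so each type contributes to at most one $s_z(v_t)$. Hence

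$$\sum_t|s_z(v_t)-s_{z'}(v_t)|\le\|z-z'\|.$$

By (2.4), the angles $\alpha_z(w_t)$ and $\alpha_{z'}(w_t)$ differ by at most $\omega(|s_z(v_t)-s_{z'}(v_t)|+\frac12)$. The function $\log(1+\frac12\cos\phi)$ is $1$-Lipschitz and its range has length $\log3$. So the loss is at most both $\omega(\|z-z'\|+T/2)$ and $T\log3$. □

Call an algorithm on $\mathcal T$ *accurate* if, for every homogeneous $z$ and every analyst, its answers on input $z^\circ$ satisfy $\mathbb E\sum_t\cos\phi_t\ge T/8$. The next lemma is a multiplicative version of the correlation arguments used with fingerprinting codes [17].

**Lemma 2.3.** *Let $0\le\delta<1$ and $\gamma=\min\{1,\sqrt{\log(1/\delta)/(64T)}\}$, with $\gamma=1$ if $\delta=0$. If $\nu$ is accurate and $(\varepsilon',\delta)$-private, then*

$$e^{\varepsilon'}\ge1+\frac{\gamma\varepsilon T}{208}-3\delta^{5/8}.$$

*Proof.* Draw a uniform homogeneous $z$ and an independent uniform $u\in\{0,1\}^T$. Run $\nu$ on $z^\circ$ with queries $0,u_1,\dots,u_{T-1}$. Put $\xi_t=(-1)^{u_t+b_z(w_t)}$ and $\sigma=\sin(\omega/4)\in[\varepsilon/13,\varepsilon/4]$. Define

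$$Y_t=\xi_t\sin(\phi_t+\omega\xi_t/4)=\xi_t\cos(\omega/4)\sin\phi_t+\sigma\cos\phi_t,\qquad W_\pm=\prod_{t=1}^T(1\pm\gamma Y_t).$$

Both products are nonnegative. The answer $a_t$ is given before $u_t$ is seen. So, conditionally on $z,u_{<t},a_{\le t}$, the variable $\xi_t$ is a fair sign.

*Use of accuracy.* For fixed $z$ and a choice of sign, consider the adaptive analyst who picks $u_t$, after seeing $a_t$, with probability

$$\frac{1\pm\gamma Y_t}{2(1\pm\gamma\sigma\cos\phi_t)}.$$

The probabilities for $u_t=0,1$ sum to one. Write $\mathbb E^\pm$ for expectation with this analyst and uniform $z$. Then

$$\mathbb EW_\pm=\mathbb E^\pm\prod_t(1\pm\gamma\sigma\cos\phi_t).$$

Put $\kappa=\gamma\sigma T\le1/16$. The last product differs from $1\pm\gamma\sigma\sum_t\cos\phi_t$ by at most $e^\kappa-1-\kappa\le\kappa^2$. Accuracy gives

$$\mathbb EW_+\ge1+\frac\kappa8-\kappa^2\ge1+\frac\kappa{16},\qquad\mathbb EW_-\le1-\frac\kappa8+\kappa^2\le1. \tag{2.5}$$

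*Use of privacy.* Obtain $z^u$ from $z$ by adding $1$ to the count of the type $(u,\xi)$. This adds $\xi_t$ to $s_z(w_tu_t)$ for each $t$ and changes no other sum. By the choice of $\xi_t$, it exchanges the values $0$ and $1$ of $b_z(w_t)$ and adds $\omega\xi_t/2$ to $\alpha_z(w_t)$.

So $z^u$ is homogeneous, and its signs along $u$ are $-\xi_t$. For fixed $u$ we can recover $z$ from $z^u$, so $z\mapsto z^u$ permutes the homogeneous populations. For fixed queries and answers, this map sends $Y_t$ to $-Y_t$, and therefore exchanges $W_+$ and $W_-$.

The tables $z^\circ$ and $(z^u)^\circ$ are adjacent. Apply privacy to $\min\{W_+,B\}$ as a function of the answers, and average over $z$ and $u$. For every $B>0$ we get

$$\mathbb EW_+\le e^{\varepsilon'}\mathbb EW_-+\delta B+B^{-3}\,\mathbb EW_+^4. \tag{2.6}$$

Since the signs are conditionally fair,

$$\mathbb EW_+^4\le\mathbb Ee^{4\gamma\sum_tY_t}\le e^{4\kappa}\cosh(4\gamma)^T\le e^{1/4}e^{8\gamma^2T}.$$

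If $\delta>0$, take $B=\delta^{-1/4}$. As $e^{8\gamma^2T}\le\delta^{-1/8}$, the last two terms of (2.6) total at most $3\delta^{5/8}$. If $\delta=0$, let $B\to\infty$. Now combine (2.5) and (2.6) with $\kappa\ge\gamma\varepsilon T/13$. □

*Proof of Theorem 1.3.* It remains to prove the lower bound. Take $\mu$ and $H$ as above, and restrict $\nu$ to $\mathcal T$. We may assume $\varepsilon'\le\varepsilon T$.

For any analyst, adjacent inputs give transcripts within total variation $e^{\varepsilon'}-1+\delta\le3\varepsilon T$. So the transcripts of $\nu_{z^\circ}$ and $\mu_{z^*}$ are within $3\varepsilon T^2+1/32\le1/16$, if $c$ is small. The sum $\sum_t\cos\phi_t$ lies in $[-T,T]$ and has mean $T/4$ under $\mu_{z^*}$. Hence $\nu$ is accurate.

In Lemma 2.3 we have $\gamma T\ge R/8\ge1/8$ and $3\delta^{5/8}\le3\varepsilon^{5/4}$. For small $c$, this error term is at most half of $\gamma\varepsilon T/208$. Therefore

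$$2\varepsilon'\ge e^{\varepsilon'}-1\ge\frac{\gamma\varepsilon T}{416}\ge\frac{R\varepsilon}{3328}.\qquad\square$$

### 2.3 The case of few individuals

For exact pure extensions, the same example works in a wider range of $\varepsilon$.

**Proposition 2.4.** *If $\varepsilon\le1/(4T)$, every $\varepsilon'$-private extension to $\mathcal T$ of the algorithm $\mu$ of Section 2.2 has $\varepsilon'\ge T\varepsilon/416$.*

*Proof.* We may assume $\varepsilon'\le1/128$. Fix $z$ and an analyst, and let $V=T/4-\sum_t\cos\phi_t$. Under $\mu_{z^*}$, Hoeffding's lemma applied round by round gives $\mathbb Ee^{V/8}\le e^{T/128}$. Since $d(z^\circ,z^*)=T$, the extension on input $z^\circ$ satisfies

$$e^{\mathbb EV/8}\le\mathbb Ee^{V/8}\le e^{\varepsilon'T+T/128}\le e^{T/64}.$$

So $\mathbb EV\le T/8$, and the extension is accurate. Apply Lemma 2.3 with $\delta=0$. □

Taking $\varepsilon=1/(4T)$ and $T$ a small multiple of $\log n$ gives the bound $c\log n$ for $\mathcal G_n$ stated in Section 1.1. To reduce the number of records further, we use a standard random expander.

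**Lemma 2.5.** *Let $N,D\ge1$ be integers and $L=\lceil\log_2(2N)\rceil$. Tables of $N$ records can be encoded as tables of $16DL$ larger records, so that two tables at distance $j$ have encodings at distance between $\frac L2\min\{j,D\}$ and $Lj$.*

*Proof.* Form $L$ blocks of $16D$ cells. Independently for each position in $[N]$ and each block, assign the position to a uniform cell of that block. Each cell is a new record that stores all the old records assigned to it. The upper bound is immediate.

For a set of $j\le D$ positions, reveal its $Lj$ choices one at a time. Each repeats an earlier cell with conditional probability at most $1/16$. So at least half of them are repeats with probability at most $2^{Lj}16^{-Lj/2}=2^{-Lj}$. Since $\sum_{j=1}^DN^j2^{-Lj}<1$, some assignment makes every set of $j\le D$ positions meet at least $Lj/2$ cells. □

*Proof of Theorem 1.4(b) and (c).* The constant $K_T$ is nondecreasing in $T$, since rounds may be left unused. It is at least $1$ whenever there are two adjacent datasets. So it suffices to prove a bound $cT$ with $\Delta=O(T^2)$ in (b), and with $n=O(T^3)$ and $\varepsilon\ge cT^{-2}$ in (c). Larger $n$ is handled by adding unused records.

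Build $\mathcal T$, $H$ and $\mu$ with parameter $\varepsilon_0=1/(4T)$, and set $D=5T^2$. By Lemma 2.2, the loss between $y,y'\in H$ is at most $\varepsilon_0\min\{d(y,y'),D\}$.

For (b), add one new point and join it to every table by a new path of length $D$. The resulting path metric has diameter at most $10T^2$, and $\mu$ is still $\varepsilon_0$-private on $H$. Any extension restricts to one on $\mathcal T$, so Proposition 2.4 applies.

For (c), apply Lemma 2.5 to $\mathcal T$. Here $L=O(T)$, so there are $O(T^3)$ new records. On the encoded copy of $H$, the algorithm $\mu$ is $\varepsilon$-private with $\varepsilon=2\varepsilon_0/L\ge cT^{-2}$. An $\varepsilon'$-private extension pulls back to an $L\varepsilon'$-private extension on $\mathcal T$. Proposition 2.4 gives $L\varepsilon'\ge T\varepsilon_0/416$, that is, $\varepsilon'\ge T\varepsilon/832$. □

### 2.4 The continual release case

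Finally, suppose there is no analyst. The edges of a graph on a fixed vertex set arrive in $T$ batches, and the algorithm outputs an element of $A$ after each batch. The distance between two streams is the least number of vertices that cover all pairs whose presence or arrival time differs.

Call an online algorithm $\varepsilon$-private on a set of streams if, for each $t$, the laws of its first $t$ outputs on two of these streams are within a factor $e^{\varepsilon j}$, where $j$ is the distance between their first $t$ batches. On the set of all streams, this is the usual notion of pure node privacy.

**Corollary 2.6.** *Every online algorithm that is $\varepsilon$-private on a set of streams, in this sense, has a $2T\varepsilon$-private online extension. For every $T$ and $\varepsilon$, no factor smaller than $2T$ works for all numbers of vertices.*

*Proof.* For the upper bound, repeat the proof of Proposition 1.5, defining $g_x$ at time $t$ with the distance between the first $t$ batches.

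For the lower bound, take an example $(H,\mu)$ on graphs from the proof of Theorem 1.2. All its history probabilities are positive, so they are at least $e^{-\varepsilon D}$ for some integer $D$. For each pair $(t,q)$, reserve a matching of $D$ edges on fresh vertices. Encode $(G,q_1,\dots,q_T)$ by the stream in which $G$ arrives at time $1$ and the matching $(t,q_t)$ arrives at time $t$.

On such streams with $G\in H$, run $\mu_G$ on the queries as they appear. If two streams carry the same queries up to time $t$, privacy up to that time follows from the privacy of $\mu$. Otherwise their first $t$ batches are at distance at least $D$, and privacy follows from the choice of $D$.

Any $\varepsilon'$-private online extension, restricted to these streams with $G$ arbitrary, is an $\varepsilon'$-private $T$-round extension of $\mu$. Theorem 1.2 completes the proof. □

## References

1. *Differential Privacy on graphs.* The source note.
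2. C. Borgs, J. Chayes, A. Smith, I. Zadik. Revealing network structure, confidentially: improved rates for node-private graphon estimation. FOCS 2018. arXiv:1810.02183.
3. C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. arXiv:1810.12518.
4. J. Blocki, A. Blum, A. Datta, O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. ITCS 2013.
5. S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC 2013.
6. S. Raskhodnikova, A. Smith. Efficient Lipschitz extensions for high-dimensional graph statistics and node private degree distributions. arXiv:1504.07912.
7. P. Jain, A. Smith, C. Wagaman. Time-aware projections: truly node-private graph statistics under continual observation. arXiv:2403.04630.
8. I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672.
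9. M. Bun, T. Steinke, J. Ullman. Make up your mind: the price of online queries in differential privacy. arXiv:1604.04618.
10. P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. ICML 2023.
11. S. Vadhan, T. Wang. Concurrent composition of differential privacy. TCC 2021.
12. C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.
13. R. Nussbaum. *Hilbert's projective metric and iterated nonlinear maps.* Memoirs of the AMS, 1988.
14. G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. GAFA, 2012.
15. M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
16. A. Naor, Y. Rabani. On Lipschitz extension from finite subsets. arXiv:1506.04398.
17. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. arXiv:1311.3158.
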